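# From Significance to Near-Perfect Classification of High-Dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when near-perfect classification of multivariate functional data can be learned from a finite sample. We consider balanced samples from two Gaussian populations with a common unknown covariance whose finite sections are nonsingular. Procedures may use any finite number of basis coefficients. We prove that every valid two-sample test can be converted into a linear classifier. If a test on $n$ observations has level $\alpha$ and power tending to one, then $N=n+O(n^{2/3})$ observations yield a direction whose Mahalanobis separation $\hat\Delta$ satisfies
$$1+\hat\Delta^2/4\ge\{1-o_p(1)\}\,\alpha^{-2/N}.$$
The constant 2 is sharp, and the bound depends on neither the dimension nor the covariance. Hence, for an arbitrary family of such models and up to $o(n)$ extra observations, near-perfect linear classification is learnable if and only if equality of the means can be tested at a superexponentially small level.

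As an application, suppose that $q=o(n/\log^3n)$ unknown processes among $p$ have squared separation growing polynomially with the truncation level. We obtain a necessary and sufficient condition for near-perfect classification, and the order of the optimal error exponent of linear rules. When $q=1$ and $\log p\gg n$, we also obtain its constant. The classifiers are not claimed to be computationally efficient.

*Key words:* Discriminant set; Error exponent; Linear discriminant analysis; Measure transport; Two-sample test.

## 1 Introduction

Two populations of curves can be separated almost without error when their truncated Mahalanobis distance diverges (Delaigle and Hall, 2012). For Gaussian populations this is the singular case of the Feldman–Hájek dichotomy (Berrendero et al., 2018). It is a property of the populations, and it does not say whether $n$ training subjects suffice to find a good rule.

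Xue et al. (2024) studied this question when each subject carries $p$ correlated processes. They showed that a penalized discriminant is near-perfect and selects a set containing the discriminant set. With $q$ active processes truncated at level $s$, their analysis needs $q^2s^2\log(qs)=o(n)$ and $qs\log(p-q)=o(n)$. It also needs a well-conditioned correlation operator, a sparse truncated rule, an irrepresentable condition and a minimal signal. Rates are available for sparse vectors (Cai and Zhang, 2019), for Gaussian curves with positive Bayes error (Wang et al., 2021), and for bounded curves (Wakayama and Imaizumi, 2021). Each of these results concerns a particular model class.

We give a criterion that applies to every class of Gaussian models with a common nonsingular covariance. It is familiar that a classifier yields a two-sample test (Kim et al., 2021). We prove the converse, with a sharp rate of exchange: a p-value $\mathsf p$ from $n$ observations is worth, to first order, a learned separation $1+\hat\Delta^2/4$ of at least $\mathsf p^{-2/n}$. The test may be nonlinear or discontinuous, and it need not locate the signal. In particular, the Bonferroni correction becomes available for classification. This lets us bypass the discrepancy between the truncated and untruncated discriminant sets that motivated Xue et al. (2024).

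The closest earlier ideas come from learning theory. Vadhan (2017) and Kothari and Livni (2018) derive efficient learners from refutation algorithms for Boolean labels, with polynomial losses. Occam's razor (Blumer et al., 1987) and the one-inclusion graph (Haussler et al., 1994) bound prediction error by counting labelings, and our Theorem 1 is an analogue in which volume replaces counting. Sequential codes give predictive densities (Yang and Barron, 1999), whereas our code may use all covariates at once and the output is a single linear rule.

For sparse Gaussian regression, Verzelen (2012) found that the minimax risk grows exponentially in $q\log(p/q)/n$, with unspecified constants in the exponent. Guo et al. (2024) found the sharp constant under isotropic design when this ratio vanishes. Reeves et al. (2019) located the recovery threshold for binary signals, and one of our lower bounds adapts their entropy argument.

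Section 2 describes the model and the classifier, and Section 3 states the results. Section 4 proves them, using lemmas collected in Section 5.

## 2 Model and proposed classifier

### 2.1 Notation

Expand $p$ square-integrable processes in a fixed orthonormal basis, and let $x=(x_{jk}:j\le p,\ k\ge1)$ collect the coefficients. We call $k$ the level of $x_{jk}$. The label $y=\pm1$ has equal prior probabilities. Our standing condition is as follows.

**(A1)** Given $y$, $x\sim N(c+y\mu,\Sigma)$, and every finite principal submatrix of $\Sigma$ is nonsingular.

All of $c,\mu,\Sigma$ are unknown. A model class is a set of pairs $(\mu,\Sigma)$, with $c$ unrestricted. A sample of even size $n$ has $n/2$ observations from each population. Procedures may be randomized, and each uses a nonrandom finite number $D$ of coefficients. No bound below depends on $D$.

A *p-value* is a statistic $\mathsf p\in[0,1]$ with $P(\mathsf p\le t)\le t$ for all $t$, whenever $\mu=0$ and (A1) holds. We write $R$ for the misclassification probability of a classifier, given its training data.

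For a finitely supported direction $w$, put
$$G(w)=1+\frac{(w'\mu)_+^2}{w'\Sigma w},\qquad G(0)=1 .$$
Thus $G=1+\Delta^2/4$, where $\Delta$ is the Mahalanobis separation along $w$. Every rule $\operatorname{sgn}(w'x-t)$ has $R\ge\Phi\{-(G(w)-1)^{1/2}\}$.

The directions $\hat w$ constructed below are independent of the grand mean $\bar x$. If $r=\{G(\hat w)-1\}^{1/2}>0$, the rule $\operatorname{sgn}\{\hat w'(x-\bar x)\}$ therefore has
$$R=\tfrac12\Phi(-r+b)+\tfrac12\Phi(-r-b),\qquad b\sim N(0,1/n).\tag{1}$$
So it is near-perfect when $G(\hat w)\to\infty$, and then $-\log R=\{1+o_p(1)\}G(\hat w)/2$.

### 2.2 Gaussian labels

A *Gaussian-label row* is a vector $z=(y,x')'$ with $y\sim N(0,1)$ and $x\mid y\sim N(y\mu,\Sigma)$. By Lemma 1, samples and Gaussian-label rows can be converted into each other at the cost of $O(n^{2/3})$ observations.

A row is centered Gaussian with a nonsingular covariance $K$. Write $\|h\|_K^2=h'Kh$ and
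$$L(w)=E(y-w'x)^2=(1-w'\mu)^2+w'\Sigma w .$$
The Cauchy–Schwarz inequality gives
$$G(w)\ge1/L(w).\tag{2}$$
The maximum of $G$ over directions supported on a finite set $S$ is $1/\operatorname{var}(y\mid x_S)$.

### 2.3 The classifier

Write $n$ rows as $(\mathbf y,\mathbf X)$, with $\mathbf y\in\mathbb R^n$. Let $f(\mathbf y\mid\mathbf X)>0$ be any jointly measurable conditional density. It need not be related to the true law. With $\omega_n$ the volume of the ball of radius $n^{1/2}$ in $\mathbb R^n$, define
$$\hat\sigma_f^2=\{\omega_nf(\mathbf y\mid\mathbf X)\}^{-2/n}.$$
Stirling's formula gives $\omega_n\sim(2\pi e)^{n/2}(\pi n)^{-1/2}$. Given a matrix $Z$ of $n+m$ rows, we proceed in three steps.

*Step 1.* Let $g(\cdot,\mathbf X)=(g_1,\dots,g_n)$ be the triangular map that transports $f(\cdot\mid\mathbf X)$ to the uniform law on that ball (Lemma 2).

*Step 2.* Let $\Pi$ consist of the first $n$ rows of a Haar orthogonal matrix of order $n+m$, and set
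$$\hat h=\mathcal Hg(Z)=\int\frac1n\sum_{i=1}^n(\nabla_{z_i}g_i)(\Pi Z)\,d\Pi\ \in\mathbb R^{1+D}.\tag{3}$$
For nonsmooth $g$, this is a limit over mollifications, constructed in the proof of Theorem 1.

*Step 3.* Write $\hat h=(\hat h_0,\hat h_x')'$ and take $\hat w=-\hat h_x/\hat h_0$.

Step 1 follows Knothe (1957) and Gromov's proof of the isoperimetric inequality (Milman and Schechtman, 1986, Appendix I). Step 2 is an average derivative (Härdle and Stoker, 1989), further averaged over rotations of the sample. The $m$ spare rows make this average stable in every dimension, however rough $f$ is.

## 3 Theoretical properties

The first result concerns linear prediction for an arbitrary Gaussian vector.

**Theorem 1.** *Let $m\ge4$. Let the rows of $Z$ be independent $N(0,K)$ with $K$ nonsingular, and put $L(w)=E(y-w'x)^2$. The statistic $\hat w$, which does not depend on $K$, has the following properties.*

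*(i) Whenever $E\log\hat\sigma_f^2$ is finite,*
$$E\log L(\hat w)\le E\log\hat\sigma_f^2+\log\frac m{m-2}.$$

*(ii) For all $\sigma>0$ and $\epsilon\in(0,1)$,*
$$P\{(1-\epsilon)L(\hat w)>\sigma^2\}\le4\epsilon^{-1}\{P(\hat\sigma_f>\sigma)+6m^{-1/2}\}.$$

Our main result exchanges tests and classifiers.

**Theorem 2.** *Under (A1), the following hold.*

*(i) Let $\mathsf p$ be any p-value based on $n\ge8$ observations, and let $N=n+4\lceil n^{2/3}\rceil$. There is a direction $\hat w$ based on $N$ observations such that, for all $(c,\mu,\Sigma)$ and all $\alpha,\epsilon\in(0,1)$,*
$$P\{G(\hat w)<(1-\epsilon)\alpha^{-2/N}\}\le C\epsilon^{-1}(\beta+n^{-1/3}).$$
*Here $C$ is a universal constant, and $\beta=P(\mathsf p>\alpha)$ under $(0,\mu,\Sigma)$.*

*(ii) Conversely, let $\hat w$ be any direction based on $n$ observations, and let $m\ge4$ be even. There is a p-value based on $n+m$ observations such that $\mathsf p^{-2/(m-2)}/G(\hat w)\to1$ in probability as $m\to\infty$, uniformly in all other quantities.*

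Part (ii) is elementary. Applied to a fixed direction with $D=1$, it shows that the constant 2 in (i) cannot be increased.

**Corollary 1.** *Let $\mathcal P_n$ be any model classes satisfying (A1). The following are equivalent.*

*(a) Some linear classifiers, trained on $n+o(n)$ observations, have $R\to0$ in probability, uniformly over $\mathcal P_n$.*

*(b) Some tests of $\mu=0$, based on $n+o(n)$ observations and valid for all $(c,\Sigma)$, have levels $\alpha_n$ with $n^{-1}\log\alpha_n\to-\infty$ and power tending to one uniformly over $\mathcal P_n$.*

We now turn to many processes. For $T\subset\{1,\dots,p\}$, let $G_{T,s}$ be the maximum of $G$ over directions supported on the first $s$ levels of the processes in $T$. Let $\mathcal T$ be a family of $M$ candidate sets of size $q$, and define
$$\mathcal G=\{(\mu,\Sigma):\ \text{(A1) holds, and some }T\in\mathcal T\text{ has }G_{T,s}\ge As^\kappa\text{ for all }s\ge1\}.$$
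Every member has Bayes error zero. The correlations within and between processes are unrestricted, and the truncated optimal rules need not be sparse. The quantities $p,q,\mathcal T,A$ may vary with $n$, subject to the following condition.

**(C1)** The exponent $\kappa>0$ is fixed, $A\ge1$, $\log A=O(\log n)$, and $q\log^3n=o(n)$.

Put
$$\Gamma=A(n/q)^\kappa,\qquad G_n=\Gamma M^{-2/n},\qquad c_\kappa=e^{-\kappa}\kappa^{-\kappa/(\kappa-1)},\qquad c_1=e^{-2}.$$

**Theorem 3.** *Under (C1), the following hold for every $\epsilon>0$.*

*(i) For any $\mathcal T$, there is a direction based on $n$ observations with*
$$\inf_{\mathcal G}P\{G(\hat w)\ge(1-\epsilon)c_\kappa G_n\}\to1.$$

*(ii) Let $\mathcal T$ contain all sets of size $q$, and put $G^*=\max(1,G_n)$. For every sequence of directions based on $n$ observations, there are members of $\mathcal G$ under which*
$$P\{G(\hat w)\le(1+\epsilon)G^*\}\to1.$$
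*For every sequence of classifiers, linear or not, there are members under which*
$$P[R\ge\Phi\{-(G^*-1)^{1/2}\}-\epsilon]\to1 .$$

*(iii) Let the sets in $\mathcal T$ be disjoint, as they are when $q=1$, and let $n^{-1}\log M\to\infty$. Then both conclusions of (ii) hold with $G^*=\max(1,c_\kappa G_n)$.*

**Corollary 2.** *Assume (C1), and let $\mathcal T$ contain all sets of size $q$. Classifiers with $R\to0$ in probability, uniformly over $\mathcal G$, exist if and only if*
$$G_n=A\Big(\frac nq\Big)^{\kappa}\binom pq^{-2/n}\longrightarrow\infty .$$
*In that case, the best exponent $-\log R$ that linear rules attain uniformly, with probability tending to one, lies between $\{1-o(1)\}c_\kappa G_n/2$ and $\{1+o(1)\}G_n/2$.*

*Remark:* For fixed $q$ and $A$, near-perfect classification remains possible with $p=n^{an}$ processes for every $a<\kappa/(2q)$. This is far outside the range $q\log p=o(n)$. Part (iii) shows that the conversion in Theorem 1 can be exactly minimax even when the Bayes rule cannot be learned. We do not determine the constant outside the setting of (iii). Unlike Xue et al. (2024), we also obtain neither a convex algorithm nor a selection guarantee.

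## 4 Proofs of Theorems 1–3 and Corollaries 1–2

*Proof of Theorem 1:* Put $F=1/\hat\sigma_f$. It is locally integrable, since $\int F^nd\mathbf y=\omega_n$ for each $\mathbf X$. Let $g^{(t)}$ and $F^{(t)}$ be the convolutions of $g$ and $F$, in all variables, with a smooth compactly supported probability kernel of width $1/t$. Then $g^{(t)}$ has bounded derivatives, and Lemma 2 gives
$$\|g^{(t)}\|\le n^{1/2},\qquad n^{-1}\sum_i\partial g_i^{(t)}/\partial y_i\ge F^{(t)}.\tag{4}$$
Moreover, $g^{(t)}\to g$ and $F^{(t)}\to F$ almost everywhere.

By bounded convergence and part 1) of Lemma 4, $\mathcal Hg^{(t)}$ is Cauchy in $L^2$ under every nonsingular $K$. Choose a subsequence that converges almost surely under $K=I$, and call its limit $\hat h$. All these laws are equivalent to Lebesgue measure. Hence the same statistic $\hat h$ is the $L^2$ limit under every $K$, and Lemma 4 yields
$$E\|\hat h\|_K^2\le\frac m{m-2},\qquad E(\|\hat h\|_K-1)_+\le6m^{-1/2}.\tag{5}$$
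For each $\Pi$, the matrix $\Pi Z$ consists of $n$ independent $N(0,K)$ rows. By (4), Fubini's theorem and Fatou's lemma,
$$\hat h_0\ge\int F(\Pi Z)\,d\Pi>0\quad\text{almost surely}.\tag{6}$$
Since $L(\hat w)=\|\hat h\|_K^2/\hat h_0^2$, property (i) follows from (5), (6) and Jensen's inequality.

For (ii), let $B=\int1\{F(\Pi Z)<1/\sigma\}\,d\Pi$. Then $EB=P(\hat\sigma_f>\sigma)$ and $\hat h_0\ge(1-B)/\sigma$. If $B\le\epsilon/4$ and $\|\hat h\|_K\le1+\epsilon/4$, then
$$\frac{\sigma^2}{L(\hat w)}\ge\Big(\frac{1-\epsilon/4}{1+\epsilon/4}\Big)^2\ge1-\epsilon .$$
Markov's inequality and (5) bound the probabilities of the two exceptional events. $\square$

*Proof of Theorem 2:* Put $m=\lceil n^{2/3}\rceil$ and $\nu=n+m$. Let $\psi(t)=\nu^{-1}t^{1/\nu-1}$, a decreasing density on $(0,1)$. When $\|\mathbf y\|^2\ge n$, let $Q(\mathbf y)$ be the matrix of Lemma 1 that maps $\mathbf y\in\mathbb R^\nu$ to the $n$ balanced labels. Define
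$$e(\mathbf y,\mathbf X)=1\{\|\mathbf y\|^2\ge n\}\,\psi[\mathsf p\{Q(\mathbf y)\mathbf X\}],\qquad\bar e(\mathbf X)=\int e(\mathbf y,\mathbf X)\varphi(\mathbf y)\,d\mathbf y .$$
Here $\varphi$ is the standard normal density on $\mathbb R^\nu$, and $e$ is averaged over any randomization in $\mathsf p$.

Under $(\mu,\Sigma)$, the rows of $\mathbf X$ are marginally independent $N(0,\Sigma+\mu\mu')$. For each fixed $\mathbf y$, the matrix $Q(\mathbf y)\mathbf X$ is therefore a sample from a null model. Validity of $\mathsf p$ gives $E\bar e\le1$. Take
$$f=(1+e)\varphi/(1+\bar e),$$
replaced by $\varphi$ on the null sets where $e$ or $\bar e$ is infinite.

At the true labels, on the event $\|\mathbf y\|^2\ge n$, the matrix $Q(\mathbf y)\mathbf X$ is a sample from $(0,\mu,\Sigma)$. By the Markov and Chebyshev inequalities, outside an event of probability $2\beta+O(n^{-1/3})$,
$$e\ge\psi(\alpha)/2,\qquad\bar e\le n,\qquad\|\mathbf y\|^2\le\nu+m .$$
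On that event, Stirling's formula and $(\nu-1)/\nu^2\ge1/N$ give
$$\hat\sigma_f^{-2}\ge\{1-O(n^{-1/3})\}\alpha^{-2/N}.$$
Generate $\nu+m$ Gaussian-label rows from the $N$ observations by Lemma 1. Apply Theorem 1(ii) with $\epsilon/2$, and then (2). This proves (i) when $\epsilon$ exceeds a constant multiple of $n^{-1/3}$. For smaller $\epsilon$, the bound is trivial once $C$ is large.

For (ii), let $t$ be the pooled $t$-statistic of the scores $\hat w'x$ on $m$ new observations, with $t=0$ if $\hat w=0$. Put
$$\hat G_m=1+t_+^2/(m-2),\qquad\mathsf p=\hat G_m^{-(m-2)/2}.$$
Given $\hat w\ne0$, we have $t/(m-2)^{1/2}=(m^{1/2}r+\xi)/\chi_{m-2}$, where $r=\hat w'\mu/(\hat w'\Sigma\hat w)^{1/2}$ and $\xi$ is an independent standard normal variable. Hence
$$\hat G_m/G(\hat w)\to1\quad\text{in probability as }m\to\infty,\text{ uniformly in }r.\tag{7}$$
If $\mu=0$ and $a>1$, then
$$P(\hat G_m\ge a)\le E\exp\{-(a-1)\chi_{m-2}^2/2\}=a^{-(m-2)/2}.$$
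Thus $\mathsf p$ is a p-value. $\square$

*Proof of Corollary 1:* Under (b), set $\mathsf p=\alpha_n$ on rejection and $\mathsf p=1$ otherwise. Theorem 2(i) and (1) give (a).

Under (a), there are $a_n\to\infty$, with $a_n\le n$, such that $G(\hat w)\ge2a_n$ with probability tending to one uniformly. Apply Theorem 2(ii) with $m\sim n/(\log a_n)^{1/2}$, and reject at level $a_n^{-(m-2)/2}$. This gives (b). $\square$

*Proof of Theorem 3:* Throughout, the coefficients of a set $T$ are listed level by level.

**Property (i).** Since $G\ge1$, we may assume $c_\kappa G_n\ge1$, so that $\log M=O(n\log n)$. Put $m=\lceil n^{2/3}\rceil$, $\nu=n-2m$ and $k_0=\lceil n/\log^2n\rceil$. The function $r(u)=(1-u)u^{-\kappa}$ is decreasing and convex on $(0,1]$. Define
$$v_k=n\quad(k\le k_0),\qquad v_k=\frac\nu\Gamma\Big\{r\Big(\frac{k-1}\nu\Big)-r\Big(\frac k\nu\Big)\Big\}\quad(k_0<k\le\nu).$$

Given $\nu$ rows and $T\in\mathcal T$, apply Gram–Schmidt to the first $\nu$ columns belonging to $T$. Let $\tilde y_k$ be the coordinates of $\mathbf y$ in the resulting basis. Let $f_T$ make these coordinates independent $N(0,v_k)$, and set $f=M^{-1}\sum_Tf_T$.

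Fix a set $T$ that satisfies the growth condition. For $k\ge k_0$, put
$$S_k=\sum_{j>k}\tilde y_j^2,\qquad V_k=\sum_{j>k}v_j=(\nu-k)(k/\nu)^{-\kappa}/\Gamma .$$
The variable $S_k$ is the residual sum of squares of a Gaussian regression on $k$ covariates. Its residual variance is at most $1/(A\lfloor k/q\rfloor^\kappa)$. Since $q=o(k_0)$,
$$S_k\le\{1+o(1)\}V_k\,\chi^2_{\nu-k}/(\nu-k)$$
uniformly in $k_0\le k<\nu$, for certain dependent chi-square variables.

Set $d_{k_0}=1/v_{k_0+1}$, and $d_k=1/v_{k+1}-1/v_k\ge0$ for $k_0<k<\nu$. Summation by parts gives
$$\sum_{k>k_0}\frac{\tilde y_k^2}{v_k}=\sum_{k\ge k_0}d_kS_k,\qquad\sum_{k\ge k_1}d_kV_k\le\nu-k_1\quad(k_1\ge k_0).$$
We have $E|\chi_j^2/j-1|\le(2/j)^{1/2}$. Splitting the sum at $\nu-k=n^{1/2}$ therefore shows that $\sum d_kS_k\le\nu+o_p(n)$. Also, $\sum_{k\le k_0}\tilde y_k^2/v_k\le\|\mathbf y\|^2/n=O_p(1)$.

Next, $-r'(u)=u^{-\kappa-1}\{u+\kappa(1-u)\}$ and $k_0\log(n\Gamma)=o(n)$. It follows that
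$$\frac1\nu\sum_k\log v_k=-\log\Gamma+\int_0^1\log\{-r'(u)\}\,du+o(1)=-\log(c_\kappa\Gamma)+o(1).$$
Using $f\ge f_T/M$, we conclude that, uniformly over $\mathcal G$,
$$\hat\sigma_f^{-2}\ge\{1-o_p(1)\}c_\kappa\Gamma M^{-2/\nu}=\{1-o_p(1)\}c_\kappa G_n .$$
Lemma 1, Theorem 1(ii) and (2) complete the proof of (i).

For the lower bounds we construct priors that give $\mathcal G$ probability tending to one, and we verify the hypothesis of Lemma 5. Each model is specified through its Gaussian-label row. Multiplying the coefficients by small deterministic constants makes the curves square integrable and changes nothing else. Bold letters denote columns of $N$ rows.

**Property (ii).** By (C1), we can choose an integer $m$ with
$$n^{2/3}+(qn\log n)^{1/2}=o(m),\qquad m=o(n/\log n).$$
Put $N=n+2m$, $h=\lceil N/q\rceil$ and $B=\lfloor p/q\rfloor$. Let
$$\Gamma'=A(h+1)^\kappa\sim\Gamma,\qquad G_0=\max(1,\Gamma'B^{-2q/N}).$$
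Since $M\le(2eB)^q$, and $q\log B=O(n\log n)$ when $G_0>1$, we have $G_0\le\{1+o(1)\}G^*$. Define $\rho\in[0,1)$ by $G_0(1-\rho^2)^{-q}=\Gamma'$. Then
$$-\tfrac N2\log(1-\rho^2)\le\log B,\qquad q\rho^2=O(\log n).\tag{8}$$
Arrange $qB$ processes in $q$ layers of size $B$. Any remaining processes are independent noise.

*The first level.* Draw indices $j_1,\dots,j_q$ independently and uniformly from $\{1,\dots,B\}$. They define the set $T$. With $W$, $V_{lj}$ and $U_q$ independent standard normal, put
$$U_{l-1}=\rho V_{lj_l}+(1-\rho^2)^{1/2}U_l,\qquad y=(1-G_0^{-1})^{1/2}W+G_0^{-1/2}U_0 .\tag{9}$$
The first coefficient of process $(l,j)$ is $V_{lj}$ for $l\ge2$. For $l=1$ it is
$$(1-G_0^{-1})^{1/2}W+G_0^{-1/2}\rho V_{1j}.\tag{10}$$
Thus $G_{T,1}=\Gamma'$, which gives the growth condition for $s\le h+1$.

*Higher levels.* Cut the levels $2,3,\dots$ into consecutive blocks of length $h+1$. In block $i$, let $J_i\in\mathbb R^{qh}$ be a new standard normal vector. On the first $h$ levels of the block, every process in layer $l$ carries the $l$th group of $h$ entries of $J_i$. On the last level, every process in the layers carries $b_iy+a_i'J_i$, where
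$$b_i^2=A\{1+(i+1)(h+1)\}^\kappa .$$
The parameter $a_i$ has prior $N(0,t_i^2I)$. Finally, add independent $N(0,\delta_i^2)$ noise to each coefficient in the block, so that (A1) holds.

The $N\times qh$ matrix of values of $J_i$ has rank $N$. By Lemma 6, we can choose $t_i$ so large that replacing $b_i$ by zero changes the law of the $N$ rows by at most $2^{-i}/n$ in total variation. Then choose $\delta_i$ so small that, with probability at least $1-1/n$, we have $\delta_i^2(1+\|a_i\|^2)\le1$ for all $i$. On this event, subtracting $a_i'$ times the noisy copy of $J_i$ shows that $G_{T,s}\ge b_i^2$ once $s$ includes block $i$. Hence the model lies in $\mathcal G$.

*Information in the first level.* Let $P_0$ be the law under which $V$ is independent of $(y,W)$. The Kullback–Leibler divergence of $N$ rows of $(y,W,V)$ from $P_0^N$ is the mutual information $I(\mathbf U_0;\mathbf V)$.

The vector $\mathbf U_0$ is a function of $\mathbf U_{l-1}$ and $(\mathbf V_i,j_i)_{i<l}$, and the latter variables are independent of $(\mathbf U_{l-1},\mathbf V_l)$. The chain rule therefore gives
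$$I(\mathbf U_0;\mathbf V)\le\sum_lI(\mathbf U_{l-1};\mathbf V_l)=\sum_lE\log\Big(B^{-1}\sum_j\Lambda_{lj}\Big).$$
Here $\Lambda_{lj}$ is the likelihood ratio of $(\mathbf U_{l-1},\mathbf V_{lj})$ for correlation $\rho$ against independence. At the true index,
$$\log\Lambda_{lj_l}=-\tfrac N2\log(1-\rho^2)+\tfrac12(\|\mathbf U_{l-1}\|^2-\|\mathbf U_l\|^2).\tag{11}$$
The last term has mean zero and variance $N\rho^2$. Each of the other ratios has conditional mean one, given $j_l$, $\mathbf U_{l-1}$ and $\mathbf V_{lj_l}$. By Jensen's inequality and (8), the $l$th summand is at most
$$E\log(1+\Lambda_{lj_l}/B)\le\log2+(N\rho^2)^{1/2}.$$
The total divergence is thus $O\{q+(qn\log n)^{1/2}\}=o(m)$.

Use the first $n+m$ rows to generate the training sample, and split the other $m$ rows into groups of size $k'$. Divergence from a product measure is superadditive, and the groups are exchangeable. So the expected conditional divergence of one group from $P_0^{k'}$, given the first $n+m$ rows, tends to zero if $k'\to\infty$ slowly enough.

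Under $P_0$, with all $b_i=0$, the curves depend on $y$ only through $W$. Hence $\sup_wG(w)\le G_0$. Pinsker's inequality and Lemma 1 now verify the hypothesis of Lemma 5, with auxiliary variable $(a_i)$. This proves (ii).

**Property (iii).** Put $N=n+2\lceil n^{2/3}\rceil$. Fix a small $u_0>0$, and let $k_0=\lceil u_0N\rceil$. Define
$$G_0=(1+\epsilon)^3G^*,\qquad G_1=(1+\epsilon)A(k_0/q)^\kappa,\qquad1-\rho^2=G_0/G_1 .$$
This is possible for large $n$, because $G^*=o(\Gamma)$.

Draw $j^*$ uniformly from the $M$ sets. Let $x_{j1},x_{j2},\dots$ now denote the ordered coefficients of set $j$. Define $y$ and the $x_{j1}$ by (9) and (10), using one layer with true index $j^*$. For $k\ge2$, put
$$x_{jk}=\zeta_{jk}+\sum_{i<k}a_{jki}x_{ji},\qquad\zeta_{jk}=1\{j=j^*\}b_kU_1+\eta_{jk}.$$
The $\eta_{jk}$ are independent standard normal, and the $a_{jki}$ have independent $N(0,t_k^2)$ priors. This use of the triangular group goes back to James and Stein (1961). Processes outside the candidate sets are independent noise.

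Take $b_k=0$ for $k\le k_0$, and $b_k^2=(k/k_0)^\kappa$ for $k>N$. In between, draw independently
$$b_k\sim N(0,\tau_k),\qquad\tau_k=\{k^\kappa-(k-1)^\kappa\}/k_0^\kappa .$$
Since $\sum\tau_k^2=O(1/N)$, Kolmogorov's inequality gives
$$\max_{k_0\le k\le N}\Big|1+\sum_{i\le k}b_i^2-(k/k_0)^\kappa\Big|=o_p(1).\tag{12}$$
The maximum of $G$ over the first $k$ coefficients of set $j^*$ is $G_1(1+\sum_{i\le k}b_i^2)$. So the model lies in $\mathcal G$ with probability tending to one.

The comparison model has all $b_k=0$ and all $V_{1j}$ independent of $(y,W)$. It satisfies $\sup_wG(w)\le G_0$. We show that its law on $N$ rows is within $o(1)$ of ours in total variation.

Let $P_{jk}$ project orthogonally to $\mathbf x_{j1},\dots,\mathbf x_{j,k-1}$. This projection does not depend on the $a$'s, and it vanishes for $k>N$. Choose $t_2,t_3,\dots$ successively by Lemma 6, so that replacing $\boldsymbol\zeta_{jk}$ by $P_{jk}\boldsymbol\zeta_{jk}$ costs at most $2^{-k}/(nM)$ under either model. After all these replacements, the data are the same randomized function, in both models, of $(\mathbf y,\mathbf W)$ and
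$$\mathcal D_j=(\mathbf V_{1j},\ P_{jk}\boldsymbol\zeta_{jk}:2\le k\le N),\qquad j\le M.$$

Under the comparison model, the $\mathcal D_j$ are independent and identically distributed given $(\mathbf y,\mathbf W)$. The likelihood ratio is $M^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ is the conditional likelihood ratio of $\mathcal D_j$ when $j^*=j$.

We evaluate $\Lambda_{j^*}$ under our model. Given $(\mathbf y,\mathbf W)$ and the earlier components of $\mathcal D_{j^*}$, its $k$th component is centered Gaussian. For $k>k_0$, the variance is $1+\lambda_k$ along $P_{j^*k}\mathbf U_1$ and one in the other directions of the range of $P_{j^*k}$, where $\lambda_k=\tau_k\|P_{j^*k}\mathbf U_1\|^2$. Together with (11), this gives
$$\frac2N\log\Lambda_{j^*}=\log\frac{G_1}{G_0}+\frac1N\sum_{k_0<k\le N}\{\lambda_k\xi_k^2-\log(1+\lambda_k)\}+o_p(1),$$
where each $\xi_k$ is standard normal given the past.

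Given $b$, we have $\|P_{j^*k}\mathbf U_1\|^2\sim\chi^2_{N-k+1}/(1+\sum_{i<k}b_i^2)$. By (12) and a union bound,
$$\lambda_k=\lambda(k/N)+o_p(1)\ \text{ uniformly in }k,\qquad\lambda(u)=\kappa(1-u)/u .$$
The martingale $\sum\lambda_k(\xi_k^2-1)$ has variance $O(N)$. Hence the average above converges in probability to
$$\int_{u_0}^1[\lambda(u)-\log\{1+\lambda(u)\}]\,du=-\kappa\log u_0+\log c_\kappa+\delta(u_0),$$
where $\delta(u_0)\to0$ as $u_0\to0$. Choose $u_0$ with $\delta(u_0)\le\log(1+\epsilon)$. Then
$$\frac2N\log\Lambda_{j^*}\le\log\frac{c_\kappa\Gamma}{G^*}-\log(1+\epsilon)+o_p(1).$$
The first term on the right is $O(\log n)$ and at most $2n^{-1}\log M$. It is therefore at most $2N^{-1}\log M+o(1)$. Thus, for some $a>0$, we have $\Lambda_{j^*}\le Me^{-aN}$ with probability tending to one.

Truncate each $\Lambda_j$ at this value, and bound the conditional variance of the truncated average. Under the comparison model this gives
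$$E_0\Big|M^{-1}\sum_j\Lambda_j-1\Big|\le2P(\Lambda_{j^*}>Me^{-aN})+e^{-aN/2}\to0 .$$
Lemmas 1 and 5 apply, with the $a_{jki}$ as auxiliary variables. Since $\epsilon$ is arbitrary, (iii) follows. $\square$

*Proof of Corollary 2:* Sufficiency and the lower bound on the exponent follow from Theorem 3(i) and (1). Theorem 3(ii) gives the upper bound on the exponent. It also gives necessity, when applied along a subsequence on which $G_n$ is bounded. $\square$

## 5 Auxiliary lemmas with their proofs

**Lemma 1.** *The following conversions do not depend on $(c,\mu,\Sigma)$.*

*1) If $a\in\mathbb R^N$, $b\in\mathbb R^k$, $k<N$ and $\|b\|\le\|a\|$, there is a measurable $k\times N$ matrix $Q(a,b)$ with $QQ'=I$ and $Qa=b$. It maps independent rows $N(a_i\mu,\Sigma)$ to independent rows $N(b_i\mu,\Sigma)$.*

*2) A sample of size $N$ yields $k\le N-2$ Gaussian-label rows, independent of its grand mean, with total variation error at most $2k/(N-k)^2$.*

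*3) A set of $k$ Gaussian-label rows yields a sample of size $N<k$ with $c=0$, with total variation error at most $2k/(k-N)^2$.*

*Proof of Lemma 1:* Extend $b$ to a vector in $\mathbb R^N$ of norm $\|a\|$. Reflect $a$ onto it, and keep the first $k$ rows of the reflection. This proves 1).

For 2), take $N-1$ orthonormal contrasts of the observations. They eliminate $c$, and their label vector has squared norm $N$. Draw $b\sim N(0,I_k)$ and apply 1), which is possible unless $\chi_k^2>N$. For 3), let $b$ be the vector of balanced labels, and apply 1) unless $\chi_k^2<N$. Chebyshev's inequality bounds both failure probabilities. $\square$

**Lemma 2.** *For every positive conditional density $f$, there is a measurable map $g$ with $\|g\|\le n^{1/2}$ such that, as distributions in $(\mathbf y,\mathbf X)$,*
$$n^{-1}\sum_i\partial g_i/\partial y_i\ge(\omega_nf)^{1/n}.$$

*Proof of Lemma 2:* Factor $f$ into positive conditional densities $f_i(y_i\mid y_{<i},\mathbf X)$, using the standard normal density on null sets where they are undefined. Factor the uniform density on the open ball into conditional densities $b_i$ in the same way.

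Recursively, let $g_i$ be the quantile of $b_i(\cdot\mid g_{<i})$ at probability $\int_{-\infty}^{y_i}f_i$. Then $g$ lies in the ball, and $g_i$ increases in $y_i$. Its derivative is $f_i/b_i(g_i\mid g_{<i})$ almost everywhere, and the product of these derivatives is $\omega_nf$.

The distributional derivative of an increasing function dominates its pointwise derivative. Fubini's theorem and the arithmetic–geometric mean inequality finish the proof. $\square$

**Lemma 3.** *Let $W$ be an $(n+m)\times d$ standard Gaussian matrix, with $m\ge3$, and let $W_1$ be its first $n$ rows. Let $u(W)$ be a square-integrable vector function with $u(OW)=u(W)$ for all orthogonal $O$. Then $\bar u=E(u\mid W_1)$ belongs to the Gaussian Sobolev space, and*
$$E\|\nabla\bar u\|^2\le\frac{2n}{m-2}E\|u\|^2,$$
*where derivatives are measured in the Frobenius norm.*

*Proof of Lemma 3:* It suffices to treat scalar $u$. Put $N=n+m$, and let $P$ project $\mathbb R^N$ onto its first $n$ coordinates. The $k$th Hermite component $u_k$ corresponds to a tensor in $(\mathbb R^N)^{\otimes k}\otimes(\mathbb R^d)^{\otimes k}$ that is fixed by every $O^{\otimes k}\otimes I$. Conditioning on $W_1$ applies $P^{\otimes k}\otimes I$.

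Invariant tensors vanish for odd $k$. For $k=2r$, the invariant tensors in $(\mathbb R^N)^{\otimes k}$ are spanned by the tensors $e_\pi$ of pairings $\pi$. If $\ell(\pi,\sigma)$ is the number of loops in the union of two pairings, then
$$\langle e_\pi,e_\sigma\rangle=N^{\ell(\pi,\sigma)},\qquad\langle P^{\otimes k}e_\pi,P^{\otimes k}e_\sigma\rangle=n^{\ell(\pi,\sigma)}.$$

We use the following result of Collins and Matsumoto (2009) and Zinn-Justin (2010). The matrices $(\tau^{\ell(\pi,\sigma)})$ have a common orthogonal decomposition into eigenspaces, indexed by the partitions $\lambda$ of $r$. The corresponding eigenvalues are $\prod_{(i,j)\in\lambda}(\tau+2j-i-1)$.

If $\lambda$ has more than $n$ rows, its eigenvalue is zero at $\tau=n$ and nonnegative at $\tau=N$. Otherwise, list its boxes row by row. The $t$th box has $2j-i-1\le2(t-1)$. So the ratio of the eigenvalues at $n$ and $N$ is at most
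$$\prod_{t=0}^{r-1}\frac{n+2t}{N+2t}=EB^r,\qquad B\sim\operatorname{Beta}(n/2,m/2).$$
Therefore $E\bar u_{2r}^2\le EB^r\cdot Eu_{2r}^2$. Finally, $E\|\nabla\bar u\|^2=\sum_r2rE\bar u_{2r}^2$, and
$$rEB^r\le E\{B/(1-B)\}=n/(m-2).\qquad\square$$

**Lemma 4.** *Let $g$ be smooth and bounded, with bounded derivatives. Let $m\ge4$, and let the rows of $Z$ be independent $N(0,K)$ with $K$ nonsingular. The operator (3) has the following properties.*

*1) $E\|\mathcal Hg\|_K^2\le\dfrac m{m-2}\cdot\dfrac1nE\|g\|^2$.*

*2) If $\|g\|\le n^{1/2}$, then $E(\|\mathcal Hg\|_K-1)_+\le6m^{-1/2}$.*

*Proof of Lemma 4:* Write $z_i=K^{1/2}w_i$ and $H=K^{1/2}\mathcal Hg$. Then $H$ is given by (3) with derivatives taken in the standard Gaussian rows $w_i$. It is invariant in the sense of Lemma 3.

For a vector function $v$ of the first $n$ rows, put $\delta_i(v)=w_i'v-\operatorname{div}_{w_i}v$. This is the adjoint of $\nabla_{w_i}$, and it satisfies $E\delta_i(v)^2\le E\|v\|^2+E\|\nabla_{w_i}v\|^2$ (Nualart, 2006, Proposition 1.3.1). With $\delta=(\delta_1,\dots,\delta_n)'$, we get
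$$E\|\delta(v)\|^2\le nE\|v\|^2+E\|\nabla v\|^2.\tag{13}$$
For every invariant $u$ in $L^2$, rotation invariance and integration by parts give
$$E(u'H)=n^{-1}\sum_iE(\bar u'\nabla_{w_i}g_i)=n^{-1}E\{g'\delta(\bar u)\}.\tag{14}$$
Taking $u=H$, and using (13), Lemma 3 and the Cauchy–Schwarz inequality, proves 1).

For 2), take $u=1\{\|H\|>1\}H/\|H\|$ and $\eta^2=2/(m-2)$. Lemma 3 gives $E\|\nabla\bar u\|^2\le n\eta^2$. Factor $\bar u=\rho v$, where $\rho=(\|\bar u\|^2+\eta^2)^{1/4}$. Then
$$\|v\|\le\rho,\qquad\|\nabla\rho\|\le\frac{\|\nabla\bar u\|}{2\rho},\qquad\|\nabla v\|\le\frac{3\|\nabla\bar u\|}{2\eta^{1/2}} .$$
Since $\delta_i(\bar u)=\rho\,\delta_i(v)-v'\nabla_{w_i}\rho$, inequality (13) yields
$$n^{-1/2}E\|\delta(\bar u)\|\le\{E\rho^2\,(E\rho^2+9\eta/4)\}^{1/2}+\eta/2\le E\rho^2+13\eta/8 .$$
Also, $E\rho^2\le E\|\bar u\|+\eta\le P(\|H\|>1)+\eta$. Substituting in (14), we obtain
$$E[\|H\|1\{\|H\|>1\}]\le P(\|H\|>1)+3\eta .$$
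Since $\eta\le2m^{-1/2}$, this proves 2). $\square$

**Lemma 5.** *Consider a sequence of priors and numbers $G_0\ge1$. For each fixed even $k$, suppose that the joint law of the training sample and an additional sample of size $k$ is within $o(1)$, in total variation, of a comparison law. Suppose that under the comparison law, given the training sample and an auxiliary variable, the additional sample comes from a pair with $\sup_wG(w)\le G_0$. Then, for each $\epsilon>0$:*

*1) every sequence of directions satisfies $P\{G(\hat w)\le(1+\epsilon)G_0\}\to1$;*

*2) every sequence of classifiers satisfies $P[R\ge\Phi\{-(G_0-1)^{1/2}\}-\epsilon]\to1$.*

*The probabilities include the prior.*

*Proof of Lemma 5:* Compute $\hat G_k$ from the additional sample. Apply (7) under each of the two laws. There are $\delta_k\to0$, not depending on $n$, such that
$$P\{G(\hat w)>(1+\epsilon)G_0\}\le P\{\hat G_k>(1+\epsilon/2)G_0\}+\delta_k\le2\delta_k+o(1).$$
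Let $n\to\infty$ and then $k\to\infty$. For 2), argue in the same way with the empirical error on the additional sample. Its conditional variance is at most $1/(4k)$. Under the comparison law, its conditional mean is at least $\Phi\{-(G_0-1)^{1/2}\}$, which bounds the Bayes error from below. $\square$

**Lemma 6.** *Let a matrix $J$ and a vector $\zeta$ be functions of a random element $\Omega$. Let $a\sim N(0,t^2I)$ be independent of $\Omega$, and let $P$ project orthogonally to the columns of $J$. The total variation distance between the laws of $(\Omega,\zeta+Ja)$ and $(\Omega,P\zeta+Ja)$ tends to zero as $t\to\infty$.*

*Proof of Lemma 6:* Write $\zeta+Ja=P\zeta+J(a+J^\dagger\zeta)$. Given $\Omega$, the distance is at most that between $N(J^\dagger\zeta,t^2I)$ and $N(0,t^2I)$, which tends to zero. Bounded convergence completes the proof. $\square$
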